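# An Exact Queueing Characterization of Multi-Hop Transmission over Block Fading Rayleigh Channels in the Low SNR Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a route of buffered fading links, every relay receives traffic shaped by all earlier links, and the end-to-end delay is usually only bounded. This paper solves a route of $H$ independent, non-interfering block Rayleigh links with unequal average SNRs (signal-to-noise ratios) in the low SNR model, where the service of a block is exponential. For any traffic trace, the end-to-end delay distribution is an $H\times H$ determinant built from the delay distributions of the isolated links. For a constant rate below every link capacity, this gives the stationary law in closed form. For constant rate traffic and a finite end-to-end buffer, we find the exact law of the first overflow time, whose decay rate is given by $H$ zeros of an explicit polynomial. On long routes, the explicitly normalized stationary delay tends to the GOE Tracy–Widom law if and only if no single link dominates, in a precise sense. The same limit holds for identical links with any nondegenerate service law having an exponential moment, provided that the gap $\delta$ to capacity satisfies $\delta H^{2/3}\ln(H/\delta)\to0$.

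## I. Introduction

Shannon's theory [1] describes a route of Gaussian links and decoding relays by one number, the smallest link capacity. Any lower constant rate passes through without a growing backlog. With fading, data waits at every relay, and the service of the route must also be described by its delay and overflow behavior.

### A. Single-link evaluations

Berry and Gallager [2] related power to queueing delay. Wu and Negi [3] described a link by the decay exponent of its queue. Dong and Fan [4] asked for explicit answers that also hold for small buffers. They observed that the service of a Rayleigh block is memoryless at low SNR. For constant rate traffic with load $\theta<1$, they obtained the queue length tail

$$\varphi_k(\theta)=(1-\theta)\sum_{j\ge1}\frac{(j\theta)^{k+j}}{(k+j)!}e^{-j\theta}, \tag{1}$$

and used it to study a finite buffer. Their analysis concerns one link and leaves general fading open.

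### B. Multi-hop evaluations: bounds and solvable models

After the first hop, the traffic is neither constant nor independent over time. Network calculus handles this with stationary [5] and transient [6] bounds. For related tandem queues, Ciucu and Mehri [7] give polynomial-exponential bounds and identify an exact solution as the key open problem.

Exact results exist for other inputs. Draief, Mairesse and O'Connell [8] treat memoryless and saturated inputs, in the line of O'Connell and Yor's representation by non-colliding walks [9]. Baik and Nadakuditi [10] study the latency of a batch. The closest work is by FitzGerald and Warren [13], who found the stationary law of the Brownian analogue of our model.

GOE (Gaussian orthogonal ensemble) fluctuations are known in homogeneous particle systems with a periodic start [14] or a moving wall [15]. The Lambert function also appears in [14]. Ferrari and Liu [16] computed a persistence exponent for the limiting process of such systems.

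### C. Overview of this paper

We show that the memoryless property used in [4] solves the whole route. Results a)–c) concern the low SNR model, with any number of links and unequal SNRs.

a) For any traffic trace, the joint queue length law and the delay law are determinants of single-link laws. For stable constant rate traffic, the delay determinant has entries given by (1).

b) For constant rate traffic and an end-to-end buffer of $K$ packets, we obtain the law of the first overflow time and its exact decay rate.

c) For stable constant rate traffic, we give a necessary and sufficient condition for the Tracy–Widom limit. It covers light, moderate and heavy loads together.

d) The delay formula gives an upper bound for Rayleigh fading at every SNR. The limit law extends to identical general fading links sufficiently near capacity.

The cancellation between adjacent columns in Lemma 1 follows an idea of Schütz [11]; see also [12]. The delay determinant is of Karlin–McGregor type and is closely tied to [9]. To our knowledge, the stationary formula, the finite-buffer solution and the criterion in c) are new.

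Sections II and III give the model and the main lemma. Sections IV and V treat infinite and finite buffers. Sections VI and VII treat long routes and general fading. Section VIII gives numerical examples, and Section IX concludes.

## II. System Model

A source reaches its destination through $H$ non-interfering links. Each transmitter has a first-in first-out (FIFO) buffer and adapts its rate to its own channel. Data is divisible, and gains are independent across links and blocks.

In a block of length $T_B$, link $i$ carries $WT_B\ln(1+\rho_i\gamma)$ nats, where $W$ is the bandwidth, $\rho_i$ is the average SNR and $\gamma$ is unit exponential. As in [4], the *low SNR model* replaces this by $WT_B\rho_i\gamma$. We use this model everywhere except in Section VII. Measured in packets of $L_p$ nats, the service is exponential with rate

$$\theta_i=\frac{L_p}{WT_B\rho_i}.$$

A relay can forward data in the block after receiving it. We call block $n+i-1$ of link $i$ its *slot* $n$, and denote its service by $s_i(n)$. Delays in blocks then exceed delays in slots by the constant $H-1$.

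The route starts empty, and $a(n)\ge0$ packets arrive at the start of slot $n$. *Constant rate traffic* means $a(n)=1$, in which case $\theta_i$ is the load of link $i$.

Let $Y_i(n)$ be the total content of the first $i$ buffers after slot $n$, with $Y_0=0$. Link $i$ receives $Y_{i-1}(n-1)+a(n)-Y_{i-1}(n)$ packets in slot $n$. Therefore

$$Y_i(n)=\max\{Y_{i-1}(n),\;Y_i(n-1)+a(n)-s_i(n)\}. \tag{2}$$

**Definition 1.** The *delay* $D(n)$ is the least $k\ge0$ such that all data arriving by slot $n$ has left link $H$ by the end of slot $n+k$. If link $i$ alone is fed the same traffic, its delay is denoted by $D_i(n)$, and its backlog after slot $n$ has distribution function $W_i^n$.

Put

$$\Delta=\det[\theta_i^{1-j}]_{i,j=1}^H=\prod_{i<j}(\theta_j^{-1}-\theta_i^{-1}),\qquad \tau(z)=ze^{-z}.$$

Whenever we divide by $\Delta$, the $\theta_i$ are distinct. Backlogs and delays are stochastically increasing in each $\theta_i$, so a formula for their distribution functions that extends continuously to equal $\theta_i$ remains valid there.

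## III. Queueing Model Formulation

### A. The one-slot operator

Fix $K\in(0,\infty]$, and let $\mathcal C=\{x\in\mathbb R^H:0\le x_1\le\dots\le x_H\le K\}$. For $x\in\mathcal C$, define

$$F_n(x)=\Pr\{Y_j(n)\le x_j\text{ for all }j,\ \ Y_H(l)\le K\text{ for all }l\le n\}.$$

Given $a\ge0$ and independent services $s_j$, put

$$y_j=x_j-a+s_j,\qquad \tilde y_j=\min\{y_j,\dots,y_H,K\},\qquad (T_aF)(x)=\mathsf E F(\tilde y),$$

where $F(\tilde y)=0$ if $\tilde y_1<0$. By (2), the inequalities $Y_j(n)\le x_j$ all hold exactly when $Y_j(n-1)\le y_j$ for all $j$, with $a=a(n)$. Since the $Y_j$ are ordered,

$$F_n=T_{a(n)}F_{n-1},\qquad F_0=1. \tag{3}$$

### B. The memoryless property

Call $h:\mathbb R\to\mathbb C$ *admissible* if it is bounded and measurable, vanishes on $(-\infty,0)$, and decays exponentially. Define

$$Jh(x)=\int_x^\infty h,\qquad L_j=\prod_{l<j}(J-\theta_l^{-1}),\qquad S_ah(x)=\mathbf 1_{x\ge0}\,Jh(x-a).$$

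For admissible $h=(h_1,\dots,h_H)$ and $x\in\mathbb R^H$, put

$$\Phi_h(x)=\det\big[e^{\theta_jx_j}L_jh_i(x_j)\big]_{i,j=1}^H.$$

This vanishes when $x_1<0$. Since $L_j$ is monic of degree $j-1$ in $J$, column operations give

$$\Phi_h(x,\dots,x)=e^{x\sum_l\theta_l}\det[J^{j-1}h_i(x)]. \tag{4}$$

For $h_i^0(x)=e^{-\theta_ix}\mathbf 1_{x\ge0}$, the matrix defining $\Phi_{h^0}$ is triangular on $\mathcal C$, and

$$\Phi_{h^0}=\Delta\quad\text{on }\mathcal C. \tag{5}$$

**Lemma 1.** *Let the $h_i$ be admissible. If $K<\infty$, assume that $L_{H+1}h_i(K)=0$ for all $i$. Then, on $\mathcal C$,*

$$T_a\Phi_h=\Big(\prod_l\theta_le^{-\theta_la}\Big)\Phi_{S_ah}.$$

*Proof.* The exponential law gives

$$\mathsf E\big[e^{\theta_j(v+s_j)}g(v+s_j)\big]=\theta_je^{\theta_jv}Jg(v). \tag{6}$$

In $\mathsf E\Phi_h(\tilde y)$, replace $\tilde y_j$ by $y_j$ for $j=1,\dots,H$ in turn. All terms are integrable, because column $j$ is $O(e^{(\theta_j-c)s_j})$ for some $0<c<\min_l\theta_l$.

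At step $j$, condition on all services except $s_j$. This fixes every other column, and also $v=\tilde y_{j+1}$, where $\tilde y_{H+1}=K$. The replacement changes nothing unless $y_j>v$. Since $v\ge x_j-a$, on that event $y_j-v$ is again exponential with rate $\theta_j$. By (6), the conditional mean change of column $j$ is

$$e^{\theta_jv}(\theta_jJ-1)L_jh(v)=\theta_je^{\theta_jv}L_{j+1}h(v).$$

For $j<H$, this is a multiple of column $j+1$. For $j=H$, it vanishes by assumption if $K<\infty$, and the event is empty otherwise. Hence $\mathsf E\Phi_h(\tilde y)=\mathsf E\Phi_h(y)$.

The columns of $\Phi_h(y)$ are independent. Apply (6) to each of them, and use $JL_jh_i(x-a)=L_jS_ah_i(x)$ for $x\ge0$. ∎

## IV. Queue Length Distribution and Delay Analysis

### A. Arbitrary traffic

**Theorem 1.** *Consider infinite buffers and any deterministic traffic, and put $h_i^n(x)=e^{-\theta_ix}W_i^n(x)$. For $0\le x_1\le\dots\le x_H$,*

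$$\Pr\{Y_j(n)\le x_j\text{ for all }j\}=\Phi_{h^n}(x)/\Delta. \tag{7}$$

*For every integer $k\ge0$,*

$$\Pr\{D(n)\le k\}=\frac1\Delta\det\Big[\theta_i^{1-j}\Pr\{D_i(n)\le k+j-1\}\Big]_{i,j=1}^H. \tag{8}$$

*Proof.* For $x\ge0$, we have $W_i^n(x)=\mathsf EW_i^{n-1}(x-a(n)+s_i)$. By (6), this reads

$$h_i^n=\theta_ie^{-\theta_ia(n)}S_{a(n)}h_i^{n-1}.$$

Thus (7) follows by induction from (3), (5) and Lemma 1 with $K=\infty$.

Under FIFO, later arrivals do not affect $D(n)$ or $D_i(n)$, so set them to zero. Then $D(n)\le k$ means $Y_H(n+k)=0$. Also, $h_i^{l+1}=\theta_iJh_i^l$ on $[0,\infty)$ for $l\ge n$. Therefore

$$J^{j-1}h_i^{n+k}(0)=\theta_i^{1-j}\Pr\{D_i(n)\le k+j-1\}.$$

Now (4) and (7) give (8). ∎

**Remark 1.** For random traffic independent of the fading, (8) holds conditionally on the traffic and can be averaged. The formula is symmetric in the links, so their order does not affect the delay law. This is an interchangeability property of the kind found by Weber [20].

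### B. Constant rate traffic

Let $a(n)=1$ and all $\theta_i<1$. Extend the services to negative times, and put $X_i(n)=\sum_{l=0}^{n-1}(1-s_i(-l))$. Unrolling (2) shows that $Y_H(n)$ increases in distribution to the finite variable

$$B=\sup_{0=n_{H+1}\le n_H\le\dots\le n_1}\ \sum_{i=1}^H\big[X_i(n_i)-X_i(n_{i+1})\big]. \tag{9}$$

Since $D(n)\le k$ exactly when $Y_H(n+k)\le k$, the stationary delay is $D=\lceil B\rceil$.

**Theorem 2.** *For constant rate traffic with all $\theta_i<1$, and every integer $k\ge0$,*

$$\Pr\{D\le k\}=\frac{\det\big[\theta_i^{1-j}\big(1-\varphi_{k+j-1}(\theta_i)\big)\big]_{i,j=1}^H}{\det\big[\theta_i^{1-j}\big]_{i,j=1}^H}. \tag{10}$$

*In particular,*

$$\Pr\{D=0\}=\prod_i(1-\theta_i)\prod_{i<j}\frac{\theta_ie^{\theta_j}-\theta_je^{\theta_i}}{\theta_i-\theta_j}. \tag{11}$$

*For identical links, (11) equals $(1-\theta)^{H(H+1)/2}e^{\theta H(H-1)/2}$.*

*Proof.* For one link, the partial sums of the services are the points of a Poisson process $N$ of rate $\theta$. By (9), $D>k$ exactly when $N(j)-j\ge k$ for some $j\ge1$.

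The walk $N(j)-j$ tends to $-\infty$ and moves down by at most one per step. On this event it therefore has a last visit to level $k$, at a time $j\ge1$. By the ballot theorem, a visit is the last one with probability $1-\theta$. Summing over $j$ gives $\Pr\{D>k\}=\varphi_k(\theta)$. Letting $n\to\infty$ in (8) proves (10).

The single-link generating function [4] gives

$$\sum_{k\ge0}(1-\varphi_k(\theta))z^k=\frac{1-\theta}{1-ze^{\theta(1-z)}}. \tag{12}$$

Substituting $z=v/\theta$ shows that $\theta^{-k}(1-\varphi_k(\theta))/(1-\theta)$ is a monic polynomial of degree $k$ in $e^\theta/\theta$. At $k=0$, the numerator of (10) is thus $\prod_i(1-\theta_i)$ times a Vandermonde determinant in the $e^{\theta_i}/\theta_i$. This gives (11). ∎

## V. Queueing Model Formulation: Finite-Buffer Case

Let the traffic have constant rate, and let the route hold at most $K$ packets in total, where $K\ge1$ is an integer. The probability of no overflow in $n$ slots is

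$$p_n=\Pr\{Y_H(l)\le K\text{ for all }l\le n\}.$$

For $n\ge K$, this is also the probability that each of the first $n-K$ packets meets a deadline of $K$ slots.

Write $\partial=d/dx$ and $\mathcal D=\prod_l(1+\partial/\theta_l)$. Given $u\in C^{H-1}[0,K]$, define $g$ on $[0,K]$ by $g'=-u$ and $\mathcal Dg(K)=0$. Extend $g$ to $[-1,0]$ by its Taylor polynomial of degree $H-1$ at $0$, and put

$$(Uu)(x)=g(x-1),\qquad 0\le x\le K.$$

Let $e_r$ be the $r$th elementary symmetric polynomial of $1/\theta_1,\dots,1/\theta_H$. Define

$$P(t)=\sum_{j=0}^{K+H-1}(-t)^j\sum_{r=0}^{\min(j,H)}e_r\frac{(K+H-j)^{j-r}}{(j-r)!}. \tag{13}$$

**Theorem 3.** *For constant rate traffic, any loads $\theta_i>0$, and $u_i(x)=\theta_i^{1-H}e^{-\theta_ix}$,*

$$p_n=\frac{\prod_ie^{K\theta_i}\tau(\theta_i)^n}{\Delta}\det\big[(-\partial)^{H-j}U^nu_i(K)\big]_{i,j=1}^H. \tag{14}$$

*Let $t_1,\dots,t_H$ be the $H$ zeros of $P$ of smallest modulus, counted with multiplicity, and put*

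$$\chi=\prod_{i=1}^H\frac{\theta_ie^{-\theta_i}}{|t_i|}.$$

*Then $p_n\ge\chi^n$ for every $n$, and $\lim_{n\to\infty}p_n^{1/n}=\chi$.*

*Proof.* *A. The determinant.* Extend $u\in C^{H-1}[0,K]$ beyond $K$ by the solution of $\mathcal Du=0$ that matches its derivatives of orders $0,\dots,H-1$. Put $h=(-\partial)^{H-1}u$ on $[0,\infty)$ and $h=0$ elsewhere.

Then $h$ is admissible, $J^{H-1}h=u$ on $[0,\infty)$, and $L_{H+1}h=\mathcal DJ^Hh$ vanishes at $K$. On $(-\infty,0]$, the function $J^Hh$ is a polynomial of degree below $H$. It therefore equals $g$ on $[-1,K]$, and

$$J^{H-1}S_1h=Uu\quad\text{on }[0,K].$$

For an $H$-tuple $u$, the restriction of $\Phi_h$ to $\mathcal C$ depends only on $u=J^{H-1}h$ restricted to $[0,K]$. Denote it by $\Psi_u$. Lemma 1 becomes

$$T_1\Psi_u=\Big(\prod_i\tau(\theta_i)\Big)\Psi_{Uu}. \tag{15}$$

Together with (3)–(5) and $p_n=F_n(K,\dots,K)$, this proves (14).

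*B. Reduction to a matrix.* Put $d=K+H-1$, $\beta_0=1$, and

$$\beta_j(x)=\frac{(-1)^j}{j!}(x+H-1-j)_+^j,\qquad j\ge1.$$

On $[0,K]$, we have $\beta_d=0$, while $\beta_0,\dots,\beta_{d-1}$ are linearly independent. Let $\mathcal S$ be their span.

The function $\beta_{j+1}(x+1)$ has derivative $-\beta_j$ on $[0,K]$. On $[-1,0]$, it equals its Taylor polynomial of degree $H-1$ at $0$. Hence

$$U\beta_j=\beta_{j+1}-c_{j+1}\beta_0,\qquad c_j=(\mathcal D\beta_j)(K+1).$$

The number $c_j$ is the coefficient of $t^j$ in (13). Thus $U$ acts on $\mathcal S$ as a companion matrix, with $\det(I-tU)=P(t)$.

For any $u$, the function $Uu$ is a polynomial of degree below $H$ on $[0,1]$, so it agrees there with an element of $\mathcal S$. If two functions agree on $[0,l]$, where $1\le l<K$, their images differ by a constant on $[0,l+1]$. By induction, $U^Ku\in\mathcal S$.

For $n\ge K$, the determinant in (14) is therefore a fixed linear functional of $(\wedge^HU)^{n-K}$ acting on $\wedge^H\mathcal S$. The spectral radius of $\wedge^HU$ is $1/|t_1\cdots t_H|$. It follows that $\limsup p_n^{1/n}\le\chi$.

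*C. The lower bound.* The function $v_t=\sum_{j<d}t^j\beta_j$ satisfies $(I-tU)v_t=P(t)\beta_0$. Form the tuple $v=(v_{t_1},\dots,v_{t_H})$, using successive $t$-derivatives at repeated zeros. The operator $U$ acts triangularly on this tuple, with diagonal entries $1/t_i$. By (15), $T_1\Psi_v=\lambda\Psi_v$ with $|\lambda|=\chi$.

On $[0,1]$, only $\beta_0,\dots,\beta_{H-1}$ are nonzero. Their coefficients in $v$ form a possibly confluent Vandermonde matrix. So $v$ restricts to a basis of the polynomials of degree below $H$, and its Wronskian is nonzero. By (4), $\Psi_v(0,\dots,0)\ne0$.

Finally, $T_1$ is a positive operator, so the norm of $T_1^n$ on bounded functions is $\sup_{\mathcal C}F_n=p_n$. Applying it to $\Psi_v$ gives $p_n\ge\chi^n$. ∎

## VI. Long Routes

Throughout this section, the traffic has constant rate, the buffers are infinite, and all $\theta_i<1$.

### A. A contour representation

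Let $\Omega=\{z:|z|<1,\ |\tau(z)|<1/e\}$. It contains $[0,1)$. Its boundary is the Szegő curve, which lies in $|z|>1/4$ and is smooth except for a right-angled corner at $1$.

Put $f(z)=z-1-\ln z$, with the principal logarithm. On the half-plane $\operatorname{Re}w>1$, we have $\operatorname{Re}f'>0$ and $|f'|<1$. So $f$ is injective there, and $|f(w)|\le|w-1|\le|w|$. The boundary line is mapped into $\{\operatorname{Re}f<0\}\cup\{0\}$, and $f\to\infty$ at infinity. The image therefore covers the closed right half-plane except $0$.

For $z\in\overline\Omega\setminus\{0,1\}$, any solution of $\tau(w)=\tau(z)$ with $|w|>1$ has $\operatorname{Re}w\ge1+\ln|w|>1$. These solutions are thus the points $w_l(z)$, $l\in\mathbb Z$, defined by $f(w_l)=f(z)+2\pi\mathrm il$. Since $|\operatorname{Im}f(z)|\le\pi$ and $f(z)\sim(z-1)^2/2$ near $1$,

$$|w_l|\ge\pi(2|l|-1)\quad(l\ne0),\qquad w_0-1\sim1-z\quad(z\to1). \tag{16}$$

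For an integer $k\ge1$, put $\Pi(z)=\prod_i(1-\theta_i/z)$, $G(z)=z^{-k}\Pi(z)$, and

$$M(z,z')=\sum_{w\in\{w_l(z)\}}\frac{w(1-z)}{z(w-1)}\,\frac{G(w)}{G(z)}\,\frac1{w-z'}. \tag{17}$$

**Lemma 2.** *Let $\Gamma\subset\overline\Omega\setminus\{0,1\}$ be a positively oriented simple contour surrounding all $\theta_i$. Then*

$$\Pr\{D\le k\}=\sum_{p\ge0}\frac{(-1)^p}{p!}\oint_{\Gamma^p}\det[M(z_a,z_b)]_{a,b=1}^p\prod_{a=1}^p\frac{dz_a}{2\pi\mathrm i}. \tag{18}$$

*Proof.* Since $|\tau(w)|\ge1/e>\tau(\theta)$ on $|w|=1$, a geometric expansion turns (1) into the first equality in

$$\varphi_k(\theta)=\frac{(1-\theta)\theta^k}{2\pi\mathrm i}\oint_{|w|=1}\frac{\tau(\theta)\,w^{-k-1}\,dw}{\tau(w)-\tau(\theta)}=\sum_{w\in\{w_l(\theta)\}}\frac{1-\theta}{w-1}\Big(\frac\theta w\Big)^k.$$

For the second equality, enlarge the contour to a square of half-side $2\pi q$, with $q$ a large integer. Wherever $|\tau(w)|/\tau(\theta)\in[1/2,2]$ on this square, $w$ lies on a horizontal side and $\tau(w)$ is nearly imaginary. So the denominator stays away from zero, and the integral over the square tends to zero.

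Take distinct $\theta_i$, substitute this sum in (10), and multiply on the right by the inverse of $[\theta_i^{1-j}]$. By Lagrange interpolation, the row $(w^{1-j})_j$ becomes

$$\Big(\frac{w\Pi(w)}{\theta_j\Pi'(\theta_j)(w-\theta_j)}\Big)_j.$$

After conjugation by the diagonal matrix with entries $\theta_i\Pi'(\theta_i)$, we obtain

$$\Pr\{D\le k\}=\det\big[\delta_{ij}-\operatorname{Res}_{z=\theta_i}M(z,\theta_j)\big].$$

By (16), the series (17) converges locally uniformly, and its singularity at $z=0$ is removable. So $M$ is analytic on $\Omega^2$ apart from simple poles at $z=\theta_i$, and is continuous up to the boundary away from $1$. By the residue theorem, (18) is the principal minor expansion of the last determinant. Equal loads follow by continuity. ∎

**Proposition 1.** *For a fixed number $H$ of identical links, let $w>1$ solve $\tau(w)=\tau(\theta)$. As $k\to\infty$,*

$$\Pr\{D>k\}\sim\frac{1-\theta}{w-1}\,\frac1{(H-1)!}\Big(\frac{k(w-\theta)^2}{w(w-1)}\Big)^{H-1}\Big(\frac\theta w\Big)^k.$$

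*Proof.* Take $\Gamma$ to be a small circle around $\theta$. A nonreal root satisfies $f(|w_l(\theta)|)>f(w)$, so its modulus exceeds $w$. The roots with $l\ne0$ and the terms with $p\ge2$ are therefore exponentially smaller than $(\theta/w)^k$.

What remains is the residue of the $l=0$ term of $M(z,z)$ at a pole of order $H$. Its leading part has all $H-1$ derivatives falling on $(z/w_0(z))^k$. At $z=\theta$, the logarithmic derivative of $z/w_0(z)$ is $(w-\theta)/(\theta(w-1))$, which gives the formula. ∎

### B. The limit law

Let $F_{\rm GOE}$ be the GOE Tracy–Widom distribution function. It is continuous, and its upper tail is $\exp(-(\frac23+o(1))s^{3/2})$. By [17], $F_{\rm GOE}(s)=\det(I-A_s)$, where $A_s$ has kernel $\operatorname{Ai}(x+y+s)$ on $L^2(0,\infty)$. Define

$$m=\sum_i\frac{\theta_i}{1-\theta_i},\qquad \sigma^3=\sum_i\frac{\theta_i}{(1-\theta_i)^3},\qquad \Lambda=\sigma\,(1-\max_i\theta_i).$$

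**Theorem 4.** *Along any sequence of routes with constant rate traffic and all $\theta_i<1$,*

$$\Pr\{D\le m+\sigma s\}\to F_{\rm GOE}(4^{1/3}s)\quad\text{for all real }s$$

*if and only if $\Lambda\to\infty$.*

*Proof.* See Appendix A. ∎

**Remark 2.** For identical links at a fixed load, each hop asymptotically adds $\theta/(1-\theta)$ slots of delay. This equals the mean busy period in [4], and exceeds the mean delay $\theta(2-\theta)/(2(1-\theta))$ of an isolated link. The fluctuations have order $H^{1/3}$, whereas independent per-hop delays would give $H^{1/2}$.

## VII. General Fading Channels

Equations (2) and (9) hold for any service law.

**Proposition 2.** *Let the traffic have constant rate. Let link $i$ have positive i.i.d. services with mean $1/\theta_i>1$ and a log-concave survival function. Then the stationary delay $\widehat D$ satisfies, for $k\ge1$,*

$$\Pr\{\widehat D>k\}\le\sum_{l\ge k-1}\Pr\{D>l\},$$

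*where $D$ has the law (10). This covers Rayleigh fading at every SNR.*

*Proof.* The survival function crosses $e^{-\theta_ix}$ at most once, and from above. The means agree, so the service is smaller than the exponential in convex order. The backlog (9) is convex in the services. Hence

$$\Pr\{\widehat B>k\}\le\mathsf E(\widehat B-k+1)_+\le\mathsf E(B-k+1)_+\le\sum_{l\ge k-1}\Pr\{D>l\}.$$

For Rayleigh fading, the survival function is a rescaling of $\exp(-(e^x-1)/\rho)$, which is log-concave. ∎

**Theorem 5.** *Let all services, measured in nats, be i.i.d. with a fixed law of mean $C$ and variance $V>0$ that has a finite exponential moment. Let $R=C-\delta$ nats arrive per slot, where $0<\delta<C$. If $H\to\infty$ and $\delta H^{2/3}\ln(H/\delta)\to0$, then*

$$\frac{\delta R\widehat D/V-H}{(H/4)^{1/3}}$$

*converges in distribution to $F_{\rm GOE}$.*

*Proof.* We use the strong approximation method of Bodineau and Martin [18]. The theorem of Komlós, Major and Tusnády [19] couples a centered walk $S$ of this kind with a standard Brownian motion $\omega$ so that, for some constant $A$ and all $n\ge1$, $x\ge0$,

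$$\Pr\Big\{\max_{l\le n}|S_l-\sqrt V\omega(l)|>A\ln n+x\Big\}\le Ae^{-x/A}.$$

Sum over dyadic $n$, and bound the oscillation of $\omega$ on unit intervals. This gives $|S_{\lfloor t\rfloor}-\sqrt V\omega(t)|\le\xi+A'\ln(2+t)$ for all $t\ge0$, with $\mathsf E\xi<\infty$. Couple each link independently in this way.

Let $B^*(\mu)$ be the supremum (9) over real times, with $X_i(t)=\sqrt V\omega_i(t)-\mu t$. By scaling, $\mu B^*(\mu)/V$ has the law of a variable $Z_H$ that depends only on $H$.

Take $\mu=\delta$ and round the times of a path down to integers. If the path ends at time $t$, its Brownian and discrete values differ by at most

$$2\sum_i\xi_i+2A'H\ln(2+t)+\delta\le\Xi+\delta t/H,$$

where $\Xi$ does not depend on the path and $\mathsf E\Xi=O(H\ln(H/\delta))$. The backlog $\widehat B$, in nats, therefore satisfies

$$B^*(\delta+\delta/H)-\Xi\le\widehat B\le B^*(\delta-\delta/H)+\Xi.$$

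By assumption, $\delta\Xi=o(H^{1/3})$ in probability. The factors $1\pm1/H$ move a threshold $H+O(H^{1/3})$ by only $O(1)$. So, after centering by $H$ and scaling by $(H/4)^{1/3}$, the variable $\delta\widehat B/V$ converges to $F_{\rm GOE}$ if and only if $Z_H$ does.

Theorem 4 gives this convergence for unit exponential services and $\delta=1/H$. It therefore holds for $Z_H$, and hence in general. Finally, $\widehat D=\lceil\widehat B/R\rceil$. ∎

**Remark 3.** The range in Theorem 5 is optimal up to the logarithm. For unit exponential services, Theorem 4 centers $\delta RD$ at $H(1-\delta)^2$, so centering by $H$ requires $\delta H^{2/3}\to0$.

## VIII. Numerical Results

For two identical links, (10) gives

$$\Pr\{D=0\}=(1-\theta)^3e^{\theta},\qquad \Pr\{D\le1\}=(1-\theta)^3e^{3\theta}.$$

At $\theta=1/2$, these are about $0.206$ and $0.560$. With a buffer of $K=2$ packets, the same route has $P(t)=1-7t+14t^2-\frac{37}6t^3$ and $\chi\approx0.929$.

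For ten links with $\theta=1/2$, (11) gives $\Pr\{D=0\}\approx1.6\times10^{-7}$. Treating the hops as independent copies of the first would give about $10^{-3}$.

## IX. Conclusion

In the low SNR model, the delay law of a Rayleigh route is a determinant of the delay laws of its links. For constant rate traffic, the same structure gives the first overflow law and the exact condition for a Tracy–Widom limit. The exact formulas require exponential, independent services. Exact laws at higher SNR, and the long-run loss fraction with a separate finite buffer at each relay, are not obtained here.

## Appendix A: Proof of Theorem 4

In parts A–C, assume that $\Lambda\to\infty$. Fix $s$, and put $k=\lfloor m+\sigma s\rfloor$. Since $\sigma\ge\Lambda$ and $m\ge\sigma\Lambda^2$, both $\sigma$ and $k$ tend to infinity. The positive constants $A$ and $c$ below may depend on $s$, but not on the route.

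Let $\Gamma$ be the boundary of $\Omega\setminus\{|z-1|\le1/\sigma\}$. It consists of a part of the Szegő curve and a small arc, and it surrounds all $\theta_i$. For $z\in\Gamma$ and every root $w=w_l(z)$,

$$\ln|w|\ge c|1-z|\ge c/\sigma,\qquad -\ln|z|\le A|1-z|. \tag{19}$$

For $l\ne0$ or $z$ near $1$, the first bound follows from (16) and the angle of the corner. Elsewhere it follows by compactness.

Put $b_i=1/(1-\theta_i)$ and

$$G_0(z)=\prod_ib_iz^{-b_i}(z-\theta_i),\qquad\text{so that}\qquad G(z)=\Pi(1)z^{m-k}G_0(z).$$

### A. The local limit

Let $\kappa=\sum_i\theta_ib_i^2\le\sigma^3$. The function

$$\ln\big(1+\theta_ib_i(1-e^{-u})\big)-\theta_ib_iu+\theta_ib_i^2f(e^u)$$

is analytic and $O(\theta_i)$ for $|u|\le1/(4b_i)$. Its Taylor series begins with $\theta_ib_i^3u^3/3$. Cauchy's estimate and summation over $i$ give, for bounded $\sigma u$,

$$\ln G_0(e^u)+\kappa f(e^u)=(\sigma u)^3/3+O(|\sigma u|^4/\Lambda). \tag{20}$$

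Write $z=1+\zeta/\sigma$ and $z'=1+\zeta'/\sigma$. Since $f(w_0)=f(z)$, the $\kappa$ terms cancel in $G(w_0)/G(z)$. By (16), the $l=0$ term of $\sigma^{-1}M(z,z')$ converges locally uniformly to

$$M_\infty(\zeta,\zeta')=-\frac{\exp(-2\zeta^3/3+2s\zeta)}{\zeta+\zeta'}. \tag{21}$$

The limiting contour is oriented upward. It consists of the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1$, joined by the left arc of $|\zeta|=1$.

### B. A global bound

Suppose that $\operatorname{Re}f(z)\ge0$. Put $v=2\ln|z|$ and $E=e^v-1-v$. Since $\operatorname{Re}z\ge1+v/2$,

$$|G_0(z)|^2\le\prod_ig_i(v),\qquad g_i(v)=e^{-b_iv}(1+b_iv+b_i^2E),$$

with equality on the Szegő curve. We have $g_i(0)=1$ and $g_i'(v)=-\theta_ib_i^3Ee^{-b_iv}\le0$. Hence $|G_0|\ge1$ on the Szegő curve.

For $v>0$, the inequality $E\ge v^2/2$ gives $-g_i'/g_i\ge\theta_ib_i\min(b_iv,1)^2/5$. Summing and integrating shows that every root $w$ satisfies

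$$\ln|G_0(w)|\le-\frac1{10}\int_0^{2\sigma\ln|w|}\min(x,\Lambda)^2\,dx.$$

Thus, for each fixed $q$, we have $|G_0(w)|\le A_q|w|^{-q\sigma}$ once $\Lambda$ is large. By (19), $|z/w|^{k-m}\le|w|^{A\sigma}$. Taking $q$ large gives

$$|G(w)/G(z)|\le A|w|^{-\sigma} \tag{22}$$

on the Szegő part of $\Gamma$.

The bound (22) also holds on the small arc. For $l=0$, it follows from part A. For $l\ne0$, (20) gives $|G_0(z)|^{-1}\le Ae^\sigma\le A|w_l|^\sigma$, and this factor is absorbed by increasing $q$.

By (19), the other factors of a term in (17) are together $O(\sigma)$. By (16) and (22), the roots with $l\ne0$ contribute $O(\pi^{-\sigma})$ to $\sigma^{-1}M$, and

$$\sigma^{-1}|M(z,z')|\le Ae^{-c|\zeta|}\qquad(z,z'\in\Gamma).$$

### C. Passing to the limit

By Hadamard's inequality, the $p$th term of (18) is at most $A^pp^{p/2}/p!$ in modulus. Dominated convergence shows that (18) tends to the same series with kernel (21).

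On the limiting contour, $-1/(\zeta+\zeta')=\int_0^\infty e^{x(\zeta+\zeta')}dx$. Interchanging the integrals in each term gives the Fredholm series on $L^2(0,\infty)$ of the kernel

$$\int e^{-2\zeta^3/3+(2s+x+y)\zeta}\,\frac{d\zeta}{2\pi\mathrm i}=2^{-1/3}\operatorname{Ai}\big(2^{-1/3}(x+y+2s)\big).$$

After rescaling $x$ and $y$, this series equals $F_{\rm GOE}(4^{1/3}s)$.

### D. Necessity

Suppose that the limit holds while $\Lambda\le A$ along a subsequence. Since $D$ is integer valued and the limit is continuous, $\sigma\to\infty$. Place the most loaded link first, as Remark 1 allows. Then $\theta_1\to1$.

In (9), stop at the first $n_1$ for which some path has value above $k$, and continue that path on link 1. The remaining services are independent of those already used, so

$$\Pr\{D>k+l\}\ge\Pr\{D>k\}\,\varphi_l(\theta_1).$$

By (12), the stationary delay of link 1 alone, multiplied by $1-\theta_1$, tends to an exponential variable of mean $1/2$. Take $k=\lfloor m\rfloor$ and $l=\lfloor\sigma s\rfloor$, and use $\sigma\le A/(1-\theta_1)$. In the limit,

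$$1-F_{\rm GOE}(4^{1/3}s)\ge\big(1-F_{\rm GOE}(0)\big)e^{-2As}\qquad(s>0).$$

This contradicts the superexponential upper tail of $F_{\rm GOE}$. ∎
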